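# SATURATION OF A HYBRID INERTIAL PARALLEL EXTRAGRADIENT-LINE ALGORITHM IN IMAGE RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the hybrid algorithm of Peeyada, Cholamjiak and Yambangwai restores an image from noisy blurred copies. We treat unconstrained least squares problems with commuting normal operators, and place a mild safeguard on the inertia. For ill-posed problems whose spectrum has no large gaps near zero, we determine, up to constant factors and for each individual image, the worst-case error under the discrepancy principle. For every image other than the starting point, this error is at least of order $\delta^{1/2}$ at noise level $\delta$, and no stopping rule achieves a better order than $\delta^{2/3}$. For exact data, no inertia, and nontrivial finite blur kernels on the infinite pixel grid, the algorithm never converges linearly to such an image, however well conditioned the problem is. The results also cover Haugazeau's form of the hybrid step.

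**Keywords.** Discrepancy principle; Hybrid algorithm; Image recovery; Saturation; Shrinking projection method.

## 1. Introduction and Preliminaries

Let $H,Y_1,\dots,Y_N$ be real Hilbert spaces, and let $B_i:H\to Y_i$ be linear operators with $\|B_i\|\le1$. Put
$$B=(B_1,\dots,B_N):H\to Y=Y_1\oplus\dots\oplus Y_N,\qquad S_i=B_i^*B_i,\qquad S=B^*B=\sum_{i=1}^NS_i .$$
We study the recovery of an image $x^\dagger\in H$ from data $b=(b_1,\dots,b_N)$ satisfying
$$\|b-Bx^\dagger\|\le\delta. \tag{1.1}$$
When $\delta=0$, the image is a common solution, in the sense of [4], of the variational inequalities on $H$ for the monotone mappings $A_ix=B_i^*(B_ix-b_i)$.

The extragradient method of Korpelevich [14] and its subgradient version, due to Censor *et al.* [3], converge weakly for monotone Lipschitz problems. A standard way to obtain strong convergence is to add a *hybrid step*, which projects the starting point onto an outer approximation of the solution set. Haugazeau [11] used two half-spaces for this purpose; see also [2, 15]. Takahashi *et al.* [21] retained all earlier half-spaces, which gives the shrinking projection method. Parallel versions appear in [1].

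In 2020, Suantai *et al.* [20] used a parallel extragradient method with a line search to remove several blurs at once. Peeyada *et al.* [19] then combined it with inertia and the shrinking projection, and proved strong convergence. Their model of blurring contains noise. Their theorem, however, requires an exact common solution and gives no rate. This leaves a natural question: *how accurate is the restored image, and what does the hybrid step cost?*

For classical regularization methods the answer is known. Under the source condition $x^\dagger-x_1\in\operatorname{Ran}S^{\nu/2}$, where $x_1$ is the starting point, Landweber's iteration with the discrepancy principle has error $O(\delta^{\nu/(\nu+1)})$ for every $\nu>0$ [5]. Tikhonov regularization *saturates*: its order cannot exceed $\delta^{1/2}$ with the discrepancy principle, or $\delta^{2/3}$ with any parameter choice [10, 18]. Saturation has also been studied for general spectral methods [12] and for stochastic gradient descent [13]. These theories do not cover the hybrid step, whose coefficients solve a quadratic program depending on all the data. We know of no earlier saturation theorem for a hybrid method.

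Put $f=x^\dagger-x_1$ and
$$\Phi(t)=\inf_{\omega\in Y}\big\{\|f-B^*\omega\|^2+2t\|\omega\|\big\},\qquad t\ge0. \tag{1.2}$$
We prove the following for every $f\ne0$.

1. Suppose that the $S_i$ commute, that the spectrum of $S$ accumulates at zero without large gaps, and that the inertia obeys the safeguard (2.1). Then the worst-case error under the discrepancy principle is of exact order $\sqrt{\Phi(\delta)}$, which is never $o(\delta^{1/2})$ (Theorem 2.6).
2. Under the same assumptions, there are data satisfying (1.1) for which *every* iterate has error at least $c\,\delta^{2/3}$ (Theorem 2.8).
3. For exact data, no inertia, and nontrivial finite blur kernels on $\mathbb Z^2$, the error after $n$ steps is at least $ce^{-K\sqrt n}$. It is at least $n^{-2-o(1)}$ if $f$ is finitely supported and the transfer functions have a common zero of order one (Theorem 3.2).

The proofs rest on the Lagrange multipliers of the hybrid step. Their sum plays the role of the reciprocal of a Tikhonov parameter, and their positivity forces the iteration polynomials to grow rapidly at complex frequencies. Placing noise in a spectral band is an idea from [10, 18], and limiting an iteration by polynomial growth is classical; see [17].

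The function $\Phi$ comes from the theory of approximate and variational source conditions [6, 7]. It is nondecreasing, and $\Phi(t)/t$ is nonincreasing. If $f\neq0$, then $\Phi(t)>0$ for $t>0$. If $B$ is injective, then $\Phi(t)\to0$ as $t\to0$. Moreover,
$$\|f\|^2-\|z-x_1\|^2\le\Phi\big(\|B(z-x^\dagger)\|\big),\qquad\forall z\in H. \tag{1.3}$$
Indeed, with $e=x^\dagger-z$, the left side equals $2\langle f-B^*\omega,e\rangle-\|e\|^2+2\langle\omega,Be\rangle$ for every $\omega$.

We write $E(J)$ for the spectral projection of $S$ associated with $J\subset\mathbb R$. For $s>0$,
$$x\in\operatorname{Ran}E((s,\infty))\ \Longrightarrow\ x=B^*\omega\ \text{ with }\ \|\omega\|\le s^{-1/2}\|x\|, \tag{1.4}$$
as one sees by taking $\omega=BS^{-1}x$.

## 2. Main Results

Write $r(x)=\|Bx-b\|$. With option (a) in Step 5, the following is the algorithm of [19] on the whole space, started from $x_0=x_1$ and supplied with the safeguard (2.1). Without constraints, the half-space projection in its third step is the identity. Option (b) is Haugazeau's step.

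**Algorithm 2.1.** *Fix $\rho,\mu\in(0,1)$, $\alpha\in(0,1/N]$ and $x_0=x_1\in H$. Put $C_1=H$ and $n=1$.*

**Step 1.** *Choose $\theta_n\in[0,1]$ such that $t_n=x_n+\theta_n(x_n-x_{n-1})$ satisfies*
$$r_n:=r(t_n)\ge\tfrac12r(x_n). \tag{2.1}$$

**Step 2.** *For each $i$, put $y_n^i=t_n-\lambda_n^iA_it_n$, where $\lambda_n^i$ is the largest of $1,\rho,\rho^2,\dots$ for which*
$$\lambda_n^i\|A_it_n-A_iy_n^i\|\le\mu\|t_n-y_n^i\|.$$

**Step 3.** *Put $z_n^i=t_n-\lambda_n^iA_iy_n^i$.*

**Step 4.** *Put $\bar u_n=\alpha_n^0t_n+\sum_{i=1}^N\alpha_n^iz_n^i$, where $\alpha_n^0\ge0$, $\alpha_n^i\ge\alpha$ for $i\ge1$, and the weights sum to one.*

**Step 5.** *Let either* (a) $\widehat C_n=C_n$ *or* (b) $\widehat C_n=\{z:\langle x_1-x_n,z-x_n\rangle\le0\}$. *Put*
$$C_{n+1}=\{z\in\widehat C_n:\|\bar u_n-z\|\le\|t_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1 .$$
*Increase $n$ by one and return to Step 1.*

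The choice $\theta_n=0$ always satisfies (2.1). The inertia, the weights and the option in Step 5 may depend on the data in any way. Throughout, we put
$$\gamma=\tfrac12\alpha\rho\mu(1-\mu),\qquad g_n=t_n-\bar u_n,$$
$$\ell_n(z)=\tfrac12\big(\|\bar u_n-z\|^2-\|t_n-z\|^2\big)=\langle g_n,z-t_n\rangle+\tfrac12\|g_n\|^2 .$$

**Lemma 2.2.** *We have $\rho\mu\le\lambda_n^i\le1$. Moreover, there are $p_n\in Y$ and $c_n\in\mathbb R$ such that*
$$g_n=B^*p_n,\qquad \ell_n(z)=\langle p_n,Bz-b\rangle-c_n,\qquad \|p_n\|\le r_n,\qquad c_n\ge\gamma r_n^2 .$$

*Proof.* Fix $i$, and write $\lambda=\lambda_n^i$, $d_i=B_it_n-b_i$ and $w=B_i^*d_i$. The test in Step 2 reads
$$\lambda\|S_iw\|\le\mu\|w\|. \tag{2.2}$$
Every trial step at most $\mu$ passes it, so $\lambda\ge\rho\mu$. Also,
$$\|w\|^4=\langle d_i,B_iw\rangle^2\le\|d_i\|^2\|w\|\|S_iw\|,$$
and hence $\lambda\|w\|^2\le\mu\|d_i\|^2$.

Put $T_i=\lambda_n^iB_iB_i^*$, so that $0\le T_i\le I$, and define $p_n=\big(\alpha_n^i\lambda_n^i(I-T_i)d_i\big)_{i=1}^N$. Then $g_n=B^*p_n$, $\|p_n\|\le r_n$, and
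$$\langle p_n,Bt_n-b\rangle\ge\alpha\rho\mu(1-\mu)r_n^2=2\gamma r_n^2 .$$
By convexity of the squared norm,
$$\|g_n\|^2\le\sum_i\alpha_n^i\lambda_n^i\langle T_i(I-T_i)^2d_i,d_i\rangle\le\langle p_n,Bt_n-b\rangle .$$
Thus $c_n=\langle p_n,Bt_n-b\rangle-\frac12\|g_n\|^2$ has the required properties. □

**Lemma 2.3.** *Whenever $x_n$ is defined, there are numbers $a_{nk}\ge0$ such that*
$$\langle x_1-x_n,z-x_n\rangle=\sum_{k<n}a_{nk}\ell_k(z),\qquad\forall z\in H. \tag{2.3}$$
*The set $C_{n+1}$ contains every $z$ with $\ell_k(z)\le0$ for all $k\le n$. Furthermore, with*
$$\Lambda_n=\sum_{k<n}a_{nk},\qquad W_n=\sum_{k<n}a_{nk}r_k,$$
*we have*
$$x_n-x_1=-\sum_{k<n}a_{nk}g_k=B^*\omega_n\quad\text{for some }\omega_n\text{ with }\|\omega_n\|\le W_n, \tag{2.4}$$
$$\gamma\sum_{k<n}a_{nk}r_k^2\le W_n\,r(x_n),\qquad \gamma W_n\le\Lambda_n\,r(x_n). \tag{2.5}$$

*Proof.* We show by induction that $C_n$ is described by finitely many inequalities, each a nonnegative combination of the inequalities $\ell_k\le0$, $k<n$. This is clear for $n=1$. If it holds for $n$, the Karush–Kuhn–Tucker conditions for projection onto a polyhedron give (2.3). By (2.3), both choices of $\widehat C_n$ have the stated form, and so does $C_{n+1}$. This also proves the assertion about $C_{n+1}$.

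Comparing linear parts in (2.3) gives (2.4), with $\omega_n=-\sum_ka_{nk}p_k$. Taking $z=x_n$ gives
$$\sum_ka_{nk}c_k=-\langle\omega_n,Bx_n-b\rangle,$$
which implies the first inequality in (2.5). The second follows from $W_n^2\le\Lambda_n\sum_ka_{nk}r_k^2$. □

We fix such multipliers from now on. Since $x_n=P_{\widehat C_n}x_1$ and $x_{n+1}\in\widehat C_n$, the numbers $D_n=\|f\|^2-\|x_n-x_1\|^2$ satisfy
$$\|x_{n+1}-x_n\|^2\le D_n-D_{n+1}. \tag{2.6}$$

**Lemma 2.4.** *Let (1.1) hold with $\delta\ge0$, and suppose that $r(x_k)\ge4\delta/\gamma$ for all $k<n$. Then $x_n$ is defined, and*
$$\|x_n-x^\dagger\|^2+\gamma\sum_{k<n}a_{nk}r_k^2\le D_n\le\min_{k\le n}\Phi\big(r(x_k)+\delta\big). \tag{2.7}$$
*If also $r_k\ge\bar r>0$ for all $k<n$, then*
$$\max_{k\le n}\Lambda_k\le\frac{3\Phi(\bar r)}{\gamma\bar r^2}. \tag{2.8}$$

*Proof.* For $k<n$, (2.1) gives $r_k\ge2\delta/\gamma$. By Lemma 2.2,
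$$\ell_k(x^\dagger)\le r_k\delta-\gamma r_k^2\le-\tfrac12\gamma r_k^2. \tag{2.9}$$
Hence $x^\dagger\in C_n$, and $x_n$ is defined. By (2.3),
$$D_n=\|x_n-x^\dagger\|^2-2\sum_{k<n}a_{nk}\ell_k(x^\dagger).$$
This gives the first inequality in (2.7). The second follows from (1.3) and (2.6).

For $2\le k\le n$, put $r'=\min_{j<k}r_j$. Since $r(x_j)+\delta\le3r_j$, inequality (2.7) at the index $k$ gives $\gamma\Lambda_kr'^2\le\Phi(3r')\le3\Phi(r')$. Now (2.8) follows because $\Phi(t)/t^2$ is nonincreasing and $\Lambda_1=0$. □

For the lower bounds we use two assumptions.

**(A1)** The operators $S_1,\dots,S_N$ commute.

**(A2)** There is $q\in(0,1)$ such that the spectrum of $S$ meets $(qs,s)$ for all sufficiently small $s>0$.

Assumption (A1) holds for $N=1$ and for any family of convolutions. Assumption (A2) holds if the spectrum contains an interval $[0,s_0]$. It also holds if $S$ is compact, has infinite rank, and the ratios of its consecutive positive eigenvalues are bounded.

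Suppose that $b=B\tilde x$ for some $\tilde x$. Lemma 2.4, applied to $\tilde x$ with $\delta=0$, shows that all iterates exist. In this case $g_k=G_k(t_k-\tilde x)$, where
$$G_k=\sum_{i=1}^N\alpha_k^i\lambda_k^iS_i(I-\lambda_k^iS_i).$$
By (2.4), $x_n-\tilde x=R_n(x_1-\tilde x)$, where $R_0=R_1=I$ and
$$R_n=I-\sum_{k<n}a_{nk}G_kQ_k,\qquad Q_k=R_k+\theta_k(R_k-R_{k-1}). \tag{2.10}$$

Under (A2), for each small $s$ we fix a unit vector $v_s\in\operatorname{Ran}E((qs,s))$ such that
$$E((qs,s))f=-\eta_sv_s,\qquad\eta_s\ge0 .$$
Note that $\|Bv_s\|\le\sqrt s$.

**Lemma 2.5.** *Assume* (A1) *and* (A2), *and let $s\le\frac12$ be small enough for $v_s$ to be defined. Let $b=B\tilde x$, where $E((qs,s))(\tilde x-x^\dagger)=\varepsilon v_s$ with $\varepsilon>0$. If $s\Lambda_k\le\frac18$ for all $k\le n$, then*
$$\|x_n-x^\dagger\|\ge\tfrac12\gamma q\,s\Lambda_n\,\varepsilon .$$

*Proof.* All operators in (2.10) are self-adjoint, commute, and leave $\operatorname{Ran}E((qs,s))$ invariant. We work on this subspace. There $S_i\le S\le\frac12I$, and so $\gamma qsI\le G_k\le sI$.

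Let $j\le n$, and suppose that $\frac34I\le R_k\le I$ for all $k<j$. Then $\frac12I\le Q_k\le\frac54I$ for $1\le k<j$, and hence
$$\tfrac12\gamma qs\Lambda_jI\le I-R_j\le\tfrac54s\Lambda_jI\le\tfrac14I .$$
By induction this holds for all $j\le n$. Finally,
$$E((qs,s))(x_n-x^\dagger)=\eta_sR_nv_s+\varepsilon(I-R_n)v_s .$$
Taking the inner product with $v_s$ proves the lemma. □

Fix $\tau\ge4/\gamma$. The *discrepancy principle* stops at the first index $n_*$ with $r(x_{n_*})\le\tau\delta$. For any rule selecting the parameters of Algorithm 2.1, let
$$\mathcal E(\delta)=\sup\big\{\|x_{n_*}-x^\dagger\|:\ \|b-Bx^\dagger\|\le\delta\big\}.$$

**Theorem 2.6.** *For $\delta>0$ and all data satisfying (1.1), Algorithm 2.1 reaches the index $n_*$ after finitely many steps. If* (A1) *and* (A2) *hold and $x^\dagger\ne x_1$, then, for all sufficiently small $\delta$,*
$$\frac{\gamma^2q}{28\,\tau}\sqrt{\Phi(\delta)}\ \le\ \mathcal E(\delta)\ \le\ \sqrt{(\tau+1)\Phi(\delta)} .$$
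*The upper bound holds for all $\delta>0$ without these assumptions.*

*Proof.* The proof has three steps.

**Step 1. Finite termination.** By Lemma 2.4, the algorithm can be continued until it is stopped. Suppose that it never stops. By (2.6) and (2.7), the iterates are bounded and $\|x_{n+1}-x_n\|\to0$. Since $\ell_n(x_{n+1})\le0$, we obtain $\|g_n\|\le2\|x_{n+1}-t_n\|\to0$. On the other hand, (2.9) gives
$$\langle g_n,t_n-x^\dagger\rangle\ge-\ell_n(x^\dagger)\ge\tfrac12\gamma r_n^2\ge2\delta^2/\gamma,$$
a contradiction.

**Step 2. The upper bound.** As in the usual analysis of the residual method [9], (2.7) gives
$$\|x_{n_*}-x^\dagger\|^2\le\Phi((\tau+1)\delta)\le(\tau+1)\Phi(\delta).$$

**Step 3. The lower bound.** Put
$$s=\frac{\delta^2}{12\Phi(\delta)},\qquad\varepsilon=\sqrt{12\Phi(\delta)},\qquad b=B(x^\dagger+\varepsilon v_s).$$
Here $s\to0$ as $\delta\to0$, because $\Phi(\delta)\ge\delta\Phi(1)$ for $\delta\le1$. The data satisfy (1.1), since $\varepsilon\sqrt s=\delta$.

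Write $n=n_*$. Inequality (2.8), with $\bar r=2\delta/\gamma$, gives $\Lambda_k\le\frac32\Phi(\delta)/\delta^2$. Thus $s\Lambda_k\le\frac18$ for all $k\le n$. Taking $\omega=\omega_n$ in (1.2) and using (2.4) and (2.5), we find
$$\Phi(\delta)\le\|x_n-x^\dagger\|^2+2\tau\delta^2\Lambda_n/\gamma .$$
If $\|x_n-x^\dagger\|^2\ge\frac12\Phi(\delta)$, we are done. Otherwise $s\Lambda_n\ge\gamma/(48\tau)$, and Lemma 2.5 yields
$$\|x_n-x^\dagger\|\ge\frac{\gamma^2q}{96\tau}\sqrt{12\Phi(\delta)}\ge\frac{\gamma^2q}{28\tau}\sqrt{\Phi(\delta)}.\qquad\square$$

**Corollary 2.7.** *Assume* (A1), (A2) *and $f\ne0$. Then, as $\delta\to0$:*

(i) *for $0<\nu<1$, $\mathcal E(\delta)=O(\delta^{\nu/(\nu+1)})$ if and only if $\|E([0,s])f\|=O(s^{\nu/2})$ as $s\to0$;*

(ii) *$\mathcal E(\delta)=O(\delta^{1/2})$ if and only if $f\in\operatorname{Ran}B^*$;*

(iii) *$\liminf\mathcal E(\delta)/\delta^{1/2}>0$.*

*Proof.* By Theorem 2.6 these are statements about $\Phi$, for which we recall the standard arguments (cf. [6, 7]).

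For (i), put $\delta=s^{(\nu+1)/2}$. Under the spectral condition, applying (1.4) on dyadic intervals gives $E((s,\infty))f=B^*\omega$ with $\|\omega\|=O(s^{(\nu-1)/2})$. Hence $\Phi(\delta)=O(s^\nu)$. Conversely, $\|E([0,s])f\|\le\|f-B^*\omega\|+\sqrt s\|\omega\|$ for every $\omega$, so
$$\|E([0,s])f\|\le\sqrt{\Phi(\delta)}+\sqrt s\,\Phi(\delta)/(2\delta).$$
This is $O(s^{\nu/2})$ when $\Phi(\delta)=O(s^\nu)$.

For (ii), $f=B^*\omega$ gives $\Phi(\delta)\le2\delta\|\omega\|$. Conversely, if $\Phi(\delta)=O(\delta)$, there is a bounded family $\omega_\delta$ with $B^*\omega_\delta\to f$, and we pass to a weak cluster point.

Part (iii) follows from $\Phi(\delta)\ge\delta\Phi(1)$ for $\delta\le1$. □

We next show that changing the stopping rule cannot remove saturation. Lemma 2.5 controls a spectral band only while $s\Lambda_k$ is small. We therefore spread the noise over many bands, so that a suitable one is available at every relevant time.

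**Theorem 2.8.** *Assume* (A1), (A2) *and $x^\dagger\ne x_1$. There is $c>0$ such that, for every sufficiently small $\delta$, some $b\in\operatorname{Ran}B$ satisfies (1.1) and*
$$\inf_{n\ge1}\|x_n-x^\dagger\|\ge c\,\delta^{2/3}$$
*for every run of Algorithm 2.1 with these data.*

*Proof.* The constants implied by $\lesssim$ depend only on $q,\gamma,N$ and $\|f\|$. Let $\varepsilon=q^m$, where $m$ is a large integer. It suffices to find data with noise $\lesssim\varepsilon^{3/2}$ for which every iterate has error $\gtrsim\varepsilon$. Put $F=E([0,\varepsilon^3])$, and note that $\|BFf\|\le\varepsilon^{3/2}\|f\|$.

If $\|Ff\|\ge\varepsilon$, take $b=B\tilde x$ with $\tilde x=x^\dagger-Ff$. Then $F(x_1-\tilde x)=0$. Since $F$ commutes with $R_n$, we have $F(x_n-x^\dagger)=-Ff$ for all $n$, which proves the claim. From now on, assume $\|Ff\|<\varepsilon$.

**Step 1. The data.** The vectors $w_j=v_{q^j}$, $j\ge m$, are orthonormal. Put
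$$\tilde x=x^\dagger-Ff+\varepsilon\sum_{j=m}^{5m-1}w_j,\qquad u=\varepsilon\sum_{j=m}^{2m-1}w_j,\qquad b=B\tilde x .$$
Since $\|Bw_j\|\le q^{j/2}$, the noise is $\lesssim\varepsilon^{3/2}$. By the choice of $v_s$,
$$E((q^{j+1},q^j))(\tilde x-x^\dagger)=\varepsilon_jw_j\quad\text{with }\varepsilon_j\ge\varepsilon,\qquad m\le j<5m. \tag{2.11}$$
By (1.4),
$$\tilde x-x_1=B^*\tilde\omega,\quad\|\tilde\omega\|\lesssim\varepsilon^{-3/2},\qquad u=B^*\omega',\quad\|\omega'\|\lesssim1 .$$
We use Lemma 2.4 for the image $\tilde x$ with zero noise, and write $\tilde\Phi$ and $\tilde D_n$ for the corresponding quantities.

**Step 2. The multipliers of an accurate iterate.** We need only consider an index $n$ with $\|x_n-x^\dagger\|\le\varepsilon$. For such an index,
$$\|\tilde x-x_n\|\ge(2\sqrt m-2)\varepsilon,\qquad\|\tilde x-x_n-u\|\le(\sqrt{3m}+2)\varepsilon .$$
Also $\|x_n-x_1\|\ge\|f\|-\varepsilon$. Since $\langle(I-F)f,w_j\rangle\le0$, we have $\|\tilde x-x_1\|^2\le\|f\|^2+4m\varepsilon^2$. For large $m$, these facts together with (2.4) and (2.7) give
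$$m\varepsilon^2\le\tilde D_n\lesssim\varepsilon,\qquad\|\tilde x-x_n-u\|^2\le\tfrac45\tilde D_n,\qquad W_n\gtrsim1. \tag{2.12}$$

Let $\bar r=\min_{k<n}r_k$. Using (2.7) and (2.1), and testing $\tilde\Phi$ with $\omega_n+\omega'$, we obtain
$$\tilde D_n\le\tilde\Phi(2\bar r)\le\tfrac45\tilde D_n+4\bar r\,(W_n+\|\omega'\|).$$
Consequently $\bar r>0$ and
$$\tilde D_n\le\tilde\Phi(2\bar r)\lesssim\bar rW_n. \tag{2.13}$$

By the Cauchy–Schwarz inequality and (2.7), $\gamma W_n^2\le\Lambda_n\tilde D_n$. With (2.12) this gives $\Lambda_n\gtrsim1/\varepsilon$, and with (2.13) it gives $W_n/\bar r\lesssim\Lambda_n$. Hence, by (2.8) and (2.13),
$$\Lambda^*:=\max_{k\le n}\Lambda_k\lesssim W_n/\bar r\lesssim\Lambda_n .$$
Finally, $\tilde D_n\le\tilde\Phi(2\bar r)\le4\bar r\|\tilde\omega\|$, so (2.7) and (2.12) give
$$\gamma\Lambda_n\le\frac{\tilde D_n}{\bar r^2}\le\frac{16\|\tilde\omega\|^2}{\tilde D_n}\lesssim\frac{1}{m\varepsilon^{5}} .$$

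**Step 3. The choice of a band.** Let $j\ge m$ be the least integer with $q^j\Lambda^*\le\frac18$. The last two estimates show that $j<5m$ when $m$ is large.

If $j=m$, then $q^j\Lambda_n=\varepsilon\Lambda_n\gtrsim1$. If $j>m$, then $q^j\Lambda_n\gtrsim q^j\Lambda^*>q/8$. In both cases, (2.11) and Lemma 2.5 with $s=q^j$ give $\|x_n-x^\dagger\|\gtrsim\varepsilon$. □

**Remark 2.9.** The safeguard (2.1) is automatic if $\theta_n\le\gamma/4$ for all $n$. Indeed, it is trivial when $x_n=x_{n-1}$. Otherwise $\ell_{n-1}(x_n)=0$, so Lemma 2.2 and induction give $r(x_n)\ge\gamma r_{n-1}\ge\frac12\gamma r(x_{n-1})$. Therefore $r(t_n)\ge r(x_n)-\theta_nr(x_{n-1})\ge\frac12r(x_n)$.

## 3. Application to Image Restoration Problems

Let $H=Y_i=\ell^2(\mathbb Z^2)$ and $B_ix=h_i*x$. We assume that each kernel $h_i$ is nonnegative, is finitely supported and has sum one, and that at least one kernel has more than one nonzero entry. The Gaussian, out-of-focus and motion kernels used in [19] are of this kind.

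Write $\hat x(\xi)=\sum_ax(a)e^{-\mathrm i a\cdot\xi}$. Then $S_i$ acts as multiplication by the trigonometric polynomial
$$s_i(\xi)=\hat h_i(\xi)\hat h_i(-\xi),$$
which equals $|\hat h_i(\xi)|^2$ for real $\xi$. Hence $B$ is injective, (A1) holds, and the spectrum of $S$ is the interval of values of $\sum_is_i$ on $\mathbb R^2$.

If the $\hat h_i$ have a common real zero, then (A2) holds, and Theorems 2.6 and 2.8 apply. Otherwise $S$ is invertible and the problem is well posed.

We now show that the hybrid step limits the speed in both cases, even without noise. **In the rest of this section, $b=Bx^\dagger$, $\theta_n=0$ for all $n$, and $f\ne0$.** Put $e_n=x_n-x^\dagger$. Then
$$r_n=\|Be_n\|\le\sqrt N\|e_n\|,\qquad\|e_n\|\le\|f\|,\qquad\hat e_n=-R_n\hat f .$$
Here $G_k$ and $R_n$ are identified with their symbols, which are trigonometric polynomials and so extend to $\mathbb C^2$. By (2.10), the degree of $R_n$ is $O(n)$. Below, $c$ and $K$ denote positive constants independent of $n$.

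**Lemma 3.1.** *Let $0<s\le1$ and $\zeta\in\mathbb C^2$. Suppose that $|G_k(\zeta)|\ge s$ and $|\arg(-G_k(\zeta))|\le1/n$ for all $k<n$. Then $2|R_n(\zeta)|\ge1$ and*
$$r_n\ge c\,s\,\exp\Big(-K\sqrt{\log\big(2|R_n(\zeta)|\big)}\Big),$$
*where $c$ and $K$ depend only on $\gamma$, $N$ and $r_1$.*

*Proof.* Define $\varphi_l=1+s\sum_{k<l}a_{lk}\varphi_k$ for $l\ge1$. Expanding (2.10) expresses $R_n(\zeta)$ as the sum, over all chains $n>k_1>\dots>k_j\ge1$ with $j\ge0$, of the terms
$$a_{nk_1}a_{k_1k_2}\cdots a_{k_{j-1}k_j}\prod_{p=1}^j\big(-G_{k_p}(\zeta)\big).$$
Every nonzero term has argument in $[-1,1]$, and $\cos1>\frac12$. The same expansion with $s$ in place of each $-G_k(\zeta)$ equals $\varphi_n$. Hence
$$2|R_n(\zeta)|\ge\varphi_n\ge1. \tag{3.1}$$

Put $\beta=2/\gamma$ and $c_0=r_1/(4N\beta)$. Suppose that $r_l\le r_1/2$. By (2.4),
$$r_1/2\le\|B(x_l-x_1)\|\le NW_l .$$
The first inequality in (2.5) then shows that $r_l>0$, and that the indices with $r_k>\beta r_l$ contribute at most $W_l/2$ to $W_l$. Therefore
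$$\sum_{k<l,\ r_k\le\beta r_l}a_{lk}\ge\frac{W_l}{2\beta r_l}\ge\frac{c_0}{r_l}. \tag{3.2}$$

We claim that, for all $l\ge1$ and all integers $j\ge0$,
$$r_l\le c_0s\beta^{-j}\ \Longrightarrow\ \varphi_l\ge\beta^{j(j+1)/2}.$$
This is clear for $j=0$. For $j\ge1$, every index $k$ in (3.2) satisfies $r_k\le c_0s\beta^{-(j-1)}$. Induction on $j$ gives
$$\varphi_l\ge\frac{c_0s}{r_l}\,\beta^{j(j-1)/2}\ge\beta^{j(j+1)/2}.$$

Now take $j=\big\lfloor\sqrt{2\log\varphi_n/\log\beta}\,\big\rfloor+1$. Then $\beta^{j(j+1)/2}>\varphi_n$, so $r_n>c_0s\beta^{-j}$. Together with (3.1), this proves the lemma. □

We shall use the following consequence of the Turán–Nazarov inequality [16] in its multidimensional form [8]. For each $\sigma>0$ there is $M$ such that every trigonometric polynomial $P$ of degree at most $d$ in each of two variables satisfies
$$\max_{\mathbb R^2}|P|\le M^d\sup_\Omega|P| \tag{3.3}$$
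whenever $\Omega\subset[-\pi,\pi]^2$ has measure at least $\sigma$.

The *order* of a common zero of the $\hat h_i$ is the least of their orders of vanishing at that point.

**Theorem 3.2.** *Let the data be exact, and let $\theta_n=0$ for all $n$.*

(i) *For every image $x^\dagger\ne x_1$,*
$$\sqrt N\,\|x_n-x^\dagger\|\ge r_n\ge c\,e^{-K\sqrt n},\qquad\forall n\ge1 .$$
*In particular, Algorithm 2.1 does not converge linearly.*

(ii) *If the $\hat h_i$ have a common real zero of order $\kappa$, and $x^\dagger-x_1\neq0$ is finitely supported, then*
$$\sqrt N\,\|x_n-x^\dagger\|\ge r_n\ge c\,n^{-2\kappa}e^{-K\sqrt{\log n}},\qquad\forall n\ge1 .$$

*Proof.* (i) For $y\in\mathbb R^2$, the numbers
$$s_i(\mathrm iy)=\sum_{a,a'}h_i(a)h_i(a')e^{(a-a')\cdot y}$$
are positive. For a kernel with at least two nonzero entries, they are unbounded as $y$ varies. The function $t(1-t)$ is at most $\frac14$ and tends to $-\infty$ as $t\to\infty$. Since $\alpha_k^i\ge\alpha$ and $\lambda_k^i\ge\rho\mu$, we can fix $\zeta=\mathrm iy$ such that $G_k(\zeta)\le-1$ for every $k$.

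There is a set $\Omega_0\subset[-\pi,\pi]^2$ of positive measure on which $|\hat f|$ is bounded away from zero. Since $\|e_n\|\le\|f\|$, the integrals $\int_{\Omega_0}|R_n|^2$ are bounded. By Chebyshev's inequality, $|R_n|\le K$ on a subset of $\Omega_0$ of at least half its measure.

By (3.3), all coefficients of $R_n$ are therefore at most $e^{Kn}$ in modulus. As its degree is $O(n)$, we get $|R_n(\zeta)|\le e^{Kn}$ with a larger $K$. Lemma 3.1 with $s=1$ proves (i).

(ii) Let $\xi_0$ be the common zero. Choose a real unit vector $v$ at which two homogeneous polynomials are nonzero: the lowest Taylor term of $\hat f$ at $\xi_0$, and the Taylor term of degree $\kappa$ of some $\hat h_i$ at $\xi_0$. For small complex $z$ and some integer $d\ge0$,
$$|\hat f(\xi_0+zv)|\ge c|z|^d,\qquad s_i(\xi_0+zv)=\sigma_iz^{2\kappa}+O(|z|^{2\kappa+1}),$$
where the $\sigma_i$ are nonnegative and not all zero. Hence, uniformly in $k$,
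$$G_k(\xi_0+zv)=\Big(\sum_i\alpha_k^i\lambda_k^i\sigma_i\Big)z^{2\kappa}\big(1+O(|z|)\big),$$
and the sum in parentheses is bounded below by a positive constant.

Take
$$\zeta_n=\xi_0+\frac{\varepsilon}{n}\,e^{\mathrm i\pi/(2\kappa)}v,$$
with $\varepsilon>0$ fixed and small. Then $|\arg(-G_k(\zeta_n))|\le1/n$ and $|G_k(\zeta_n)|\ge cn^{-2\kappa}$ for all $k$.

The vector $e_n$ has norm at most $\|f\|$ and is supported in a disc of radius $O(n)$. Since $|\operatorname{Im}\zeta_n|\le\varepsilon/n$, the Cauchy–Schwarz inequality gives $|\hat e_n(\zeta_n)|\le Kn$. Thus $|R_n(\zeta_n)|\le Kn^{d+1}$, and Lemma 3.1 with $s=cn^{-2\kappa}$ proves (ii). □

The next statement, whose proof is routine, identifies Step 5 as the cause of these barriers.

**Proposition 3.3.** *Let the data be exact, and let $\theta_n=0$ for all $n$.*

(i) *If $f\in\operatorname{Ran}S$, then Algorithm 2.1 satisfies $\|e_n\|=O(n^{-1/2})$.*

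(ii) *Replace Step 5 by $x_{n+1}=\bar u_n$. Then the convergence is linear if $S$ is invertible, and $\|e_n\|=O(n^{-\nu/2})$ if $f\in\operatorname{Ran}S^{\nu/2}$, for any $\nu>0$.*

*Proof.* (i) The summands of the symbol $G_n$ are nonnegative on $\mathbb R^2$, so (2.2) gives $\|g_n\|\ge2\gamma\|S_ie_n\|$ for each $i$. If $f=Sw$, then
$$D_n\le-2\langle f,e_n\rangle\le2\|w\|\|Se_n\|\le K\|g_n\|\le2K\|x_{n+1}-x_n\| .$$
By (2.6), $D_{n+1}\le D_n-cD_n^2$. Hence $\|e_n\|^2\le D_n=O(1/n)$.

(ii) Now $e_{n+1}=(I-G_n)e_n$ with $0\le G_n\le I$, and Lemma 2.2 gives
$$\|e_{n+1}\|^2\le\|e_n\|^2-2\gamma\|Be_n\|^2 .$$
This proves the first claim. For the second, $e_n=S^{\nu/2}w_n$ with $\|w_n\|\le\|w_1\|$. The interpolation inequality gives $\|Be_n\|\ge c\|e_n\|^{1+1/\nu}$, and the recursion yields $\|e_n\|^2=O(n^{-\nu})$. □

**Example 3.4.** Consider the $9\times9$ Gaussian kernel with standard deviation $4$ used in [19], with $N=1$. Its transfer function is a positive multiple of $U(\xi_1)U(\xi_2)$, where
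$$U(t)=1+2\sum_{k=1}^4e^{-k^2/32}\cos kt .$$
At $t=0,\frac\pi3,\frac\pi2,\frac{3\pi}4,\pi$, the values of $U$ are approximately $7.43,\,-1.03,\,0.45,\,-0.52,\,0.53$. Since $U$ is a quartic in $\cos t$, its four zeros in $(0,\pi)$ are simple. Thus (A2) holds, and there is a zero of order $\kappa=1$.

Take $f=S^pw$, where $w\ne0$ is finitely supported and $p\ge1$ is an integer.

- With exact data and no inertia, the error is $O(n^{-p})$ without Step 5. With Step 5 it is at least $n^{-2-o(1)}$, however large $p$ is.
- With noise and the discrepancy principle, Landweber's iteration has error $O(\delta^{2p/(2p+1)})$. Algorithm 2.1 has worst-case error of exact order $\delta^{1/2}$.

## 4. Conclusions

For unconstrained least squares problems satisfying (A1) and (A2), the safeguarded hybrid algorithm with the discrepancy principle has worst-case error of exact order $\sqrt{\Phi(\delta)}$ for each image other than the starting point. It is subject to both saturation barriers of Tikhonov regularization: $\delta^{1/2}$ under the discrepancy principle and $\delta^{2/3}$ under any stopping rule. For nontrivial finite blur kernels on the infinite grid, with exact data and no inertia, the hybrid step also rules out linear convergence.

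We do not know whether some stopping rule attains the order $\delta^{2/3}$, whether the bounds of Theorem 3.2 are sharp, or whether they persist with inertia.
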